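\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm2e}

\newcommand{\vect}[1]{\boldsymbol{#1}}
\newcommand{\mat}[1]{\boldsymbol{#1}}
\newcommand{\low}[1]{\underline{\vect{#1}}}
\newcommand{\CX}{\mathcal C^{X}}
\newcommand{\CY}{\mathcal C^{Y}}
\renewcommand{\eqref}[1]{Eq.~(\ref{#1})}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}

\begin{document}

\title{A Short Proof of the Effectiveness Guarantee for Controlled Coevolving Actions and Opinions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we revisit a social network of $n$ individuals whose binary actions and continuous opinions coevolve, while a committed minority tries to overturn an initial consensus. Raineri, Ye, and Zino showed that the equilibrium reached, and hence the success of the minority, can be computed with $O(n^3)$ operations. Their proof combines supermodularity, monotonicity of the trajectories, and convergence of the asynchronous Friedkin--Johnsen model. We give a short, self-contained proof that needs none of these: the output of the algorithm bounds the trajectory from above, and bounds its limit inferior from below. The proof holds for all stochastic weight matrices and all sets of controlled actions and opinions, provided that every individual revises infinitely often. We take the algorithm as its defining equations specify it, which corrects two lines of its pseudo-code, and we let opinions respond to the action actually played. Examples on three nodes show that these clarifications are needed.
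\end{abstract}

\section{Introduction}\label{sec:intro}

Whether a small group of committed individuals can overturn an established convention is a central question in the study of social change. It has been investigated both in experiments~\cite{centola} and in threshold and game-theoretic models on networks~\cite{kempe,como}. In many situations, what people do differs from what they think, and each affects the other. The coevolutionary model of~\cite{zino,aghbolagh} captures this by giving each individual a binary action and a continuous opinion, which are revised together.

The control of this model was first studied in~\cite{cdc}, where an algorithm was proposed to decide whether a given committed minority converts the whole population, and its correctness was conjectured. Raineri, Ye, and Zino settled the conjecture, allowing actions and opinions to be controlled separately~\cite[Theorem~3]{source}. Their theorem identifies the equilibrium reached and computes it in time $O(n^3)$. It also supplies the feasibility test behind their NP-completeness result and their search for minimal control sets, which we do not revisit.

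The proof in~\cite{source} has four stages. The underlying game is shown to be supermodular. The theory of~\cite{milgrom} then gives monotone, hence convergent, trajectories. Next, the opinion dynamics with frozen actions is rewritten as an asynchronous Friedkin--Johnsen model, whose convergence is taken from the literature. Finally, the trajectory is followed through successive rounds of switches. Monotonicity can also be obtained from two lemmas on the explicit dynamics~\cite{cdc}. The recent work~\cite{broadcast} takes that route for a broadcast input, and refers to~\cite[Theorem~3]{source} for the remaining argument.

In this paper, we replace the four stages with two inequalities. If $\vect z(t)$ is the state and $\vect z^*$ is the output of the algorithm, we show that
\begin{equation}\label{eq:squeeze}
\vect z(t)\leq \vect z^*\ \text{ for all }t,\qquad
\vect z^*\leq\liminf_{t\to\infty}\vect z(t).
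\end{equation}
The first is an induction on time, and the second is an induction on the iterations of the algorithm. Together, they establish convergence and identify the limit. The limit inferior exists for every trajectory, so no convergence result has to be proved beforehand. The only tools are a geometric series of matrices and the superadditivity of the limit inferior.

The ideas behind this argument are classical. Long-run play in supermodular games is bounded by extremal equilibria~\cite{topkis,milgrom}, and order bounds are standard for asynchronous iterations~\cite{bertsekas,miellou}; see~\cite{garg} for recent results on finite lattices. That the lower limit of a monotone scheme is a supersolution is the idea of~\cite{barles}. Our induction on the iterations mirrors the analysis of the fictitious default algorithm for financial networks~\cite{eisenberg,rogers}. None of these results is invoked below. The algorithm and the theorem are due to~\cite{cdc,source}.

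Our contribution is two-fold. First, we give a short proof of~\cite[Theorem~3]{source}, which requires neither irreducible weight matrices nor a bound on the time between revisions. A further short induction recovers the monotone convergence result in~\cite[Theorem~1]{source}. Second, we point out that one update rule and two lines of pseudo-code in~\cite{source} disagree with the equations analyzed there. We prove the theorem for the version that agrees with those equations, and show that it fails if any of the three is read literally. Our numbering and comments refer to the arXiv preprint of~\cite{source}; we have not compared them with the journal version.

Section~\ref{sec:model} describes the model and the problem, and Section~\ref{sec:properties} collects its order properties. Section~\ref{sec:main} presents the algorithm, the theorem, and the examples. Section~\ref{sec:conclusion} concludes. The theorem is proved in Appendix~\ref{app:main}.

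\section{Model and Problem Statement}\label{sec:model}

\textit{Notation.} Vectors and matrices are in bold, $\vect 1$ is the all-ones vector, and $\mat I$ is the identity matrix. Inequalities and limits inferior of vectors are taken entrywise. A map is \emph{nondecreasing} if it preserves the entrywise order.

\subsection{Controlled Coevolutionary Model}

Each individual $i\in\mathcal V=\{1,\dots,n\}$ has an action $x_i$ and an opinion $y_i$. The state $\vect z=(\vect x,\vect y)$ belongs to $\mathcal S:=\{-1,+1\}^n\times[-1,1]^n$. We are given two stochastic matrices $\mat A$ and $\mat W$ (nonnegative, with unit row sums) and parameters $\lambda_i,\beta_i\in(0,1]$. Define
\begin{equation}\label{eq:delta}
\delta_i(\vect z):=2\beta_i(1-\lambda_i)\sum_{j\in\mathcal V}w_{ij}y_j+(1-\beta_i)\sum_{j\in\mathcal V}a_{ij}x_j.
\end{equation}
Let $s_i(\vect z)$ be the sign of $\delta_i(\vect z)$ if $\delta_i(\vect z)\neq0$, and let $s_i(\vect z)=x_i$ otherwise.

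The controller fixes the actions of a set $\CX\subseteq\mathcal V$ and the opinions of a set $\CY\subseteq\mathcal V$. At each time $t\geq0$, the individuals in a set $\mathcal R(t)\subseteq\mathcal V$ revise. Actions evolve as
\begin{equation}\label{eq:x}
x_i(t+1)=\begin{cases}
+1&\text{if }i\in\CX,\\
s_i(\vect z(t))&\text{if }i\in\mathcal R(t)\setminus\CX,\\
x_i(t)&\text{otherwise.}
\end{cases}
\end{equation}
Opinions in $\CY$ are set to $+1$. Any other opinion is unchanged unless $i\in\mathcal R(t)$, in which case it becomes $(1-\lambda_i)\sum_jw_{ij}y_j(t)+\lambda_ix_i(t+1)$. To write this compactly, define a matrix $\mat P$ and a map $\vect b$ by
\begin{equation}\label{eq:Pb}
\big(p_{ij},\,b_i(\vect x)\big):=\begin{cases}
\big((1-\lambda_i)w_{ij},\,\lambda_ix_i\big)&\text{if }i\notin\CY,\\
(0,\,1)&\text{if }i\in\CY.
\end{cases}
\end{equation}
Then
\begin{equation}\label{eq:y}
y_i(t+1)=\begin{cases}
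[\mat P\vect y(t)+\vect b(\vect x(t+1))]_i&\text{if }i\in\mathcal R(t)\cup\CY,\\
y_i(t)&\text{otherwise.}
\end{cases}
\end{equation}
These updates keep the state in $\mathcal S$. An \emph{equilibrium} is a state that they leave unchanged for every choice of $\mathcal R(t)$.

\begin{remark}\label{rem:reading}
The controlled dynamics in~\cite[Assumption~2]{source} is defined by the same explicit rules, except that Eq.~(3b) there has $s_i(\vect z(t))$ in place of $x_i(t+1)$. This matters only for $i\in\CX\setminus\CY$. For such individuals, the equilibrium equations and the proof in~\cite[Eq.~(9) and Appendix~G]{source} use the action actually played, as we do. See Section~\ref{sec:examples}.
\end{remark}

\subsection{Problem Statement}

\begin{assumption}[Revisions]\label{a:rev}
Every individual belongs to $\mathcal R(t)$ for infinitely many $t$ (almost surely, if the revision sequence is random).
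\end{assumption}

\begin{assumption}[Initial consensus]\label{a:init}
The initial state $\vect z(0)\in\mathcal S$ has $x_i(0)=-1$ for $i\notin\CX$ and $y_i(0)=-1$ for $i\notin\CY$.
\end{assumption}

Both are implied by the assumptions of~\cite{source}, which also require that everyone revises within each time window of a fixed length, and that $\mat A$ and $\mat W$ are irreducible.

\begin{problem}[Effectiveness guarantees]\label{problem}
Under Assumptions~\ref{a:rev} and~\ref{a:init}, compute
\[
\phi(\CX,\CY):=\mathbb P\big[\vect x(t)=\vect 1\text{ for all sufficiently large }t\big].
\]
\end{problem}

\section{Order Properties of the Controlled Dynamics}\label{sec:properties}

The coefficients in \eqref{eq:delta} and \eqref{eq:Pb} are nonnegative, so $\delta_i$ and $\vect b$ are nondecreasing. The only other fact needed for the main theorem concerns the opinions at rest for a given action vector, that is, the solutions of
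\begin{equation}\label{eq:rest}
\vect y=\mat P\vect y+\vect b(\vect x).
\end{equation}
This is the system in~\cite[Eq.~(9)]{source}.

\begin{lemma}\label{lem}
For each $\vect x\in\{-1,+1\}^n$, \eqref{eq:rest} has a unique solution $\vect Y(\vect x)$. The map $\vect Y$ is nondecreasing and takes values in $[-1,1]^n$. Moreover, $\vect y\geq\mat P\vect y+\vect b(\vect x)$ implies $\vect y\geq\vect Y(\vect x)$.
\end{lemma}
\begin{proof}
The matrix $\mat P$ is nonnegative with row sums less than $1$, so $\mat M:=(\mat I-\mat P)^{-1}=\sum_{m\geq0}\mat P^m$ exists and is nonnegative. Thus $\vect Y(\vect x)=\mat M\vect b(\vect x)$, which is nondecreasing. By \eqref{eq:Pb}, we have $-(\mat I-\mat P)\vect 1\leq\vect b(\vect x)\leq(\mat I-\mat P)\vect 1$. Multiplying these inequalities and $(\mat I-\mat P)\vect y\geq\vect b(\vect x)$ by $\mat M$ gives the other two claims.
\end{proof}

The next statement is the monotonicity part of~\cite[Theorem~1]{source}. It is not used in the proof of the main theorem, and we include it for completeness. Its proof is in Appendix~\ref{app:mono}.

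\begin{proposition}\label{prop}
Under Assumption~\ref{a:init}, $\vect z(t+1)\geq\vect z(t)$ for all $t\geq0$.
\end{proposition}

\section{Effectiveness Guarantees Problem}\label{sec:main}

Algorithm~\ref{alg} is the procedure described in~\cite[Section~IV, Eqs.~(8)--(9)]{source}. It maintains a set of individuals who play $+1$, starting from $\CX$. Each iteration computes the opinions at rest for the current actions, and adds everyone who then strictly prefers $+1$.

\begin{algorithm}[t]
\caption{Equilibrium computation}\label{alg}
\KwData{$\mat A$, $\mat W$, $\CX$, $\CY$, and $\lambda_i,\beta_i$ for $i\in\mathcal V$}
\KwResult{a set $\mathcal A_f$ and a state $\vect z^*=(\vect x^*,\vect y^*)$}
$\mat M\gets(\mat I-\mat P)^{-1}$; $k\gets0$; $\mathcal A(1)\gets\CX$\;
\Repeat{$\mathcal A(k+1)=\mathcal A(k)$}{
$k\gets k+1$\;
$x^k_i\gets+1$ for $i\in\mathcal A(k)$, and $x^k_i\gets-1$ otherwise\;
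$\vect z^k\gets(\vect x^k,\mat M\vect b(\vect x^k))$\;
$\mathcal A(k+1)\gets\mathcal A(k)\cup\{i\in\mathcal V:\delta_i(\vect z^k)>0\}$\;
}
$\mathcal A_f\gets\mathcal A(k)$; $\vect z^*\gets\vect z^k$\;
\end{algorithm}

\begin{theorem}\label{th}
Consider the dynamics in Eqs.~(\ref{eq:x}) and~(\ref{eq:y}) under Assumptions~\ref{a:rev} and~\ref{a:init}. Algorithm~\ref{alg} stops after $O(n^3)$ arithmetic operations and comparisons, and its output $\vect z^*=(\vect x^*,\vect Y(\vect x^*))$ is an equilibrium. For every revision sequence in which each individual revises infinitely often, $\vect x(t)=\vect x^*$ for all sufficiently large $t$, and $\vect y(t)\to\vect y^*$. Hence, the solution of Problem~\ref{problem} is
\[
\phi(\CX,\CY)=\begin{cases}1&\text{if }\mathcal A_f=\mathcal V,\\0&\text{otherwise.}\end{cases}
\]
\end{theorem}

The proof, given in Appendix~\ref{app:main}, uses only Lemma~\ref{lem}. Theorem~\ref{th} contains~\cite[Theorem~3]{source} and, together with Proposition~\ref{prop}, also~\cite[Theorem~1]{source}. The argument applies to other initial states too, from which trajectories need not be monotone (compare~\cite[Remark~5]{source}).

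\begin{corollary}\label{cor}
Under Assumption~\ref{a:rev}, every trajectory in $\mathcal S$ satisfies $\liminf_t\vect z(t)\geq\vect z^*$, and it converges to $\vect z^*$ if $\vect z(0)\leq\vect z^*$. In particular, $\vect z^*$ is the least equilibrium.
\end{corollary}
\begin{proof}
In Appendix~\ref{app:main}, the lower bound does not use the initial state, and the upper bound uses only $\vect z(0)\leq\vect z^*$. For the last claim, apply the first one to a constant trajectory.
\end{proof}

\subsection{Examples on Three Nodes}\label{sec:examples}

We now justify the three points at which we depart from the letter of~\cite{source}. Let $n=3$, $a_{ij}=w_{ij}=1/3$, $\beta_i=1$, and $\lambda_i=1/3$ for all $i,j$. Then $\delta_i(\vect z)=\frac49(y_1+y_2+y_3)$.

\emph{i) The first iteration must be executed.} The pseudo-code in~\cite{source} sets $\mathcal A(0)=\emptyset$ and enters its loop only if $\mathcal A(1)\neq\mathcal A(0)$. It therefore returns $\emptyset$ whenever $\CX=\emptyset$. However, for $\CX=\emptyset$ and $\CY=\mathcal V$, we have $\delta_i(\vect z(t))=4/3$ for all $t\geq1$, so $\phi=1$.

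\emph{ii) The matrix $\mat M$ must depend on $\CY$.} With $\mat\Lambda=\mathrm{diag}(\lambda_1,\dots,\lambda_n)$, the pseudo-code in~\cite{source} reads the uncontrolled opinions from $(\mat I-(\mat I-\mat\Lambda)\mat W)^{-1}\mat\Lambda\vect x^k$. In general, this does not solve \eqref{eq:rest}. For $\CX=\CY=\{1\}$, it gives the opinions $(1,-\frac59,-\frac59)$, hence $\delta_i=-\frac4{81}$ and the output $\{1\}$. The solution of \eqref{eq:rest} is $(1,-\frac15,-\frac15)$, which gives $\delta_i=\frac4{15}$, so $\phi=1$ by Theorem~\ref{th}.

\emph{iii) Opinions must respond to the action played.} For $\CX=\{1\}$ and $\CY=\emptyset$, both versions of the algorithm give $\mathcal A_f=\{1\}$ and $\vect y^*=(\frac19,-\frac59,-\frac59)$. If $s_1(\vect z(t))$ replaced $x_1(t+1)$ in the opinion update, we would have $\vect y(t)=-\vect 1$ for all $t$, and the opinions would not converge to $\vect y^*$.

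\section{Conclusion}\label{sec:conclusion}

We proved the effectiveness guarantee of~\cite{source} by placing the output of the algorithm between the trajectory and its limit inferior. For stochastic weights, an initial consensus, and individuals who all revise infinitely often, this single argument gives convergence, the value of the limit, and its independence of the revision sequence. It relies on the weights being nonnegative and the control sets being constant. Time-varying control, as in~\cite{broadcast}, is a natural direction for further study.

\appendix

\subsection{Proof of Theorem~\ref{th}}\label{app:main}

\emph{The output.} Every iteration but the last adds an individual, so there are at most $n+1$ iterations. Each costs $O(n^2)$ operations, and computing $\mat M$ costs $O(n^3)$. The stopping rule gives
\begin{equation}\label{eq:stop}
\delta_i(\vect z^*)\leq0\quad\text{for all }i\notin\mathcal A_f.
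\end{equation}
By Lemma~\ref{lem}, the iterates $\vect z^k=(\vect x^k,\vect Y(\vect x^k))$ lie in $\mathcal S$ and satisfy $\vect z^k\leq\vect z^*$. Each $i\in\mathcal A_f\setminus\CX$ was added at some iteration $k$, so $\delta_i(\vect z^*)\geq\delta_i(\vect z^k)>0$. Thus $s_i(\vect z^*)=x_i^*$ for all $i\notin\CX$. Since $\CX\subseteq\mathcal A_f$ and $\vect y^*=\mat P\vect y^*+\vect b(\vect x^*)$, the state $\vect z^*$ is an equilibrium.

Now fix a revision sequence in which everyone revises infinitely often. We prove the two bounds in \eqref{eq:squeeze}.

\emph{Upper bound.} We have $\vect z(0)\leq\vect z^*$, because the controlled entries of $\vect z^*$ equal $+1$ and the other entries of $\vect z(0)$ equal $-1$. Suppose that $\vect z(t)\leq\vect z^*$. If $i\notin\mathcal A_f$, then $i\notin\CX$, $x_i(t)=-1$, and $\delta_i(\vect z(t))\leq0$ by \eqref{eq:stop}, so $x_i(t+1)=-1$. Hence $\vect x(t+1)\leq\vect x^*$, and
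\[
\mat P\vect y(t)+\vect b(\vect x(t+1))\leq\mat P\vect y^*+\vect b(\vect x^*)=\vect y^*.
\]
By \eqref{eq:y}, $\vect y(t+1)\leq\vect y^*$. Thus $\vect z(t)\leq\vect z^*$ for all $t$.

\emph{Lower bound.} Let $\low z=(\low x,\low y):=\liminf_t\vect z(t)\in\mathcal S$. Since the limit inferior is superadditive and $\delta_i$ has nonnegative coefficients, $\liminf_t\delta_i(\vect z(t))\geq\delta_i(\low z)$. If $\delta_i(\low z)>0$, every sufficiently late revision of $i$ therefore sets $x_i=+1$, and such revisions occur. Hence
\begin{equation}\label{eq:closed}
\delta_i(\low z)>0\quad\Longrightarrow\quad\underline x_i=+1.
\end{equation}
Similarly, $y_i$ is overwritten infinitely often by the first line of \eqref{eq:y}, and it is constant in between. So $\underline y_i$ is the limit inferior of the values written, which form a subsequence of $[\mat P\vect y(t)+\vect b(\vect x(t+1))]_i$. Superadditivity gives $\low y\geq\mat P\low y+\vect b(\low x)$, and Lemma~\ref{lem} gives $\low y\geq\vect Y(\low x)$.

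We now follow the algorithm. By \eqref{eq:x}, $\vect x^1\leq\low x$. If $\vect x^k\leq\low x$, then
\[
\vect z^k=(\vect x^k,\vect Y(\vect x^k))\leq(\low x,\vect Y(\low x))\leq\low z.
\]
Every $i$ added at iteration $k$ thus has $\delta_i(\low z)\geq\delta_i(\vect z^k)>0$, so $\vect x^{k+1}\leq\low x$ by \eqref{eq:closed}. By induction, $\vect z^k\leq\low z$ at every iteration, and in particular $\vect z^*\leq\low z$.

The two bounds give $\vect z(t)\to\vect z^*$. Actions are binary, so $\vect x(t)=\vect x^*$ for all large $t$. Finally, $\vect x^*$ does not depend on the revision sequence, and it equals $\vect 1$ exactly when $\mathcal A_f=\mathcal V$. This gives the value of $\phi$.\qed

\subsection{Proof of Proposition~\ref{prop}}\label{app:mono}

We use the usual invariant for monotone asynchronous iterations~\cite{bertsekas}. Let $\vect F(\vect z)\in\mathcal S$ be the successor of $\vect z$ when everyone revises. Since $s_i$, $\vect b$, and $\vect y\mapsto\mat P\vect y$ are nondecreasing, so is $\vect F$. Each entry of $\vect z(t+1)$ equals the corresponding entry of $\vect z(t)$ or of $\vect F(\vect z(t))$. Hence $\vect z(t)\leq\vect F(\vect z(t))$ implies
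\[
\vect z(t)\leq\vect z(t+1)\leq\vect F(\vect z(t))\leq\vect F(\vect z(t+1)).
\]
The premise holds at $t=0$, since $\vect F$ sets the controlled entries to $+1$ and all other entries start at $-1$. Induction on $t$ completes the proof.\qed

\end{document}
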